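# THE CONTACT LAWS ATTAINABLE BY SHAPING A THIN LAYER OF A LINEARLY ELASTIC BODY

Claude

*Autonomous unpublished manuscript*

*Summary.* A homogeneous, isotropic, linearly elastic block in two or three dimensions rests on a rigid frictionless plane and is clamped away from it. Material may be removed from an unloaded layer at its base, whose thickness tends to zero but stays large compared with the displacements. We determine all limits of the resulting contact problems. The limit contact energies are exactly the nonnegative, nondecreasing, lower semicontinuous functionals of the penetration which vanish at zero and have a convex square root. For the classical Signorini condition we also construct a single shape whose contact pressure is pointwise uniform, within a given tolerance, under all loads that press the block down by at least a given fraction of their norm. For thin layers and small tolerances no shape bounded by a graph has this property, whatever its slope.

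## 1. INTRODUCTION

Haslinger, Neittaanmäki and Tiihonen [11] optimize the contact boundary of an elastic body on a rigid frictionless foundation. Their shapes are graphs of bounded slope, and their computations produce shapes with an evenly distributed contact stress. Such a shape is fitted to one load. Two questions arise. Which responses to all loads can be produced by the shape of the contact part alone? Can one shape distribute the pressure evenly when the load is not known in advance?

We answer both questions for a block whose shape may be changed in a thin layer at its base. The non-penetration condition is that of [11], but no restriction is placed on the slope, the topology or the volume of the material in the layer. The main result is Theorem 2.1, which lists all contact laws obtainable in this way. They may be nonlinear and nonlocal. Apart from monotonicity there is one essential restriction: the square root of the contact energy must be convex.

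Necessity is proved in Chapter 3 and sufficiency in Chapters 4 and 5. In Chapter 6 we obtain one shape with almost uniform pressure for all loads which press the block down sufficiently, and we show that graphs in a thin layer cannot achieve this. Chapter 7 contains applications, among them an exact criterion for prescribing the limit pressures under several loads. Everything is done within linear elasticity. The shapes have many narrow slits, and buckling, self-contact and the weight of the layer are not considered.

For the design of an even pressure under a given load see [2, 10, 11, 12]. Surfaces with a prescribed global response are built from asperities in [1, 3], and a periodic layer with contact is homogenized in [8]. Limits of pointwise constraints on a fixed domain are local functionals [6, 7]. The closest earlier result is due to Camar-Eddine and Seppecher [4], who determine the closure of the quadratic energies of three-dimensional elasticity when the moduli may vary without bound throughout the body. Here there is one material, only a thin layer is changed, the plane case is included, and the limits need not be quadratic. The idea of realizing a prescribed response by a bar mechanism comes from [4, 9, 13], and equalizing forces by levers or by a funicular polygon is classical. We know of no earlier characterization of the attainable contact laws.

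## 2. THE SHAPE DESIGN PROBLEM

Let $d=2$ or $3$, $x=(x',x_d)$ and

$$\omega=(0,1)^{d-1},\qquad \hat\Omega=\omega\times(0,\gamma),\qquad G_\theta=\omega\times(\theta,\gamma).$$

The foundation is $\{x_d\le0\}$, and we identify $\omega$ with the base of $\hat\Omega$. The body is clamped on a nonempty relatively open set $\Gamma_D\subset\partial\hat\Omega\cap\{x_d>2\theta_0\}$. We always take $0<\theta\le\theta_0$.

The stress $\tau(v)$ and the strain $\varepsilon(v)$ are related by a homogeneous, isotropic, positive definite Hooke's law. Define $E$ and $\nu$ by requiring that the strain $\operatorname{diag}(-\nu,\dots,-\nu,1)$ produce the stress $E\,e_d\otimes e_d$. The Cauchy–Schwarz inequality gives

$$\tau(v):\varepsilon(v)\ge E\,(\partial_dv_d)^2. \tag{2.1}$$

We write $a_U(u,v)=\int_U\tau(u):\varepsilon(v)\,dx$ and $\|v\|_U=a_U(v,v)^{1/2}$, and we omit $U$ when $U=\hat\Omega$.

The set of *admissible shapes* is

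$$\mathcal O(\theta)=\{\Omega\ \text{a Lipschitz domain}\mid G_\theta\subset\Omega\subset\hat\Omega\}.$$

For $\Omega\in\mathcal O(\theta)$ put $\Gamma_C=\partial\Omega\cap(\omega\times[0,\theta])$, $\Sigma=\partial\Omega\cap\{x_d=0\}$ and

$$V(\Omega)=\{v\in H^1(\Omega)^d\mid v=0\text{ on }\Gamma_D\}.$$

The space $V=V(\hat\Omega)$ carries the norm $\|\cdot\|$.

We write the physical load as $\delta L$ and the physical displacement as $\delta v$. The non-penetration condition of [11] then defines

$$K_\delta(\Omega)=\{v\in V(\Omega)\mid x_d+\delta v_d\ge0\text{ on }\Gamma_C\},\qquad\delta>0 .$$

The classical Signorini condition defines $K_0(\Omega)=\{v\in V(\Omega)\mid v_d\ge0\text{ on }\Sigma\}$.

Let $R_\theta v\in V$ equal $v$ in $G_\theta$ and $v(x',2\theta-x_d)$ for $x_d<\theta$. For a load $L\in V'$, the *state* $u$ is the unique minimizer in

$$\mathscr E(L)=\min_{v\in K_\delta(\Omega)}\Big\{\tfrac12\|v\|_\Omega^2-\langle L,R_\theta v\rangle\Big\}. \tag{2.2}$$

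If $L$ consists of forces applied above the level $\theta$, the last term is their usual work. In all cases the material below this level is unloaded. By Lemma A (see Appendix),

$$\|R_\theta u\|\le C\|u\|_\Omega\le C\|L\|, \tag{2.3}$$

with constants independent of $\Omega$, $\theta$ and $\delta$.

The *contact pressure* $p$ is the reaction of the foundation, projected vertically on $\bar\omega$. For $\varphi\in C^\infty(\bar\omega)$ it is given by

$$\langle p,\varphi\rangle=a_\Omega(u,\phi)-\langle L,R_\theta\phi\rangle,\qquad \phi=\chi_0(x_d)\varphi(x')e_d, \tag{2.4}$$

where the cut-off $\chi_0$ equals $1$ on $[0,\theta_0]$ and $0$ beyond $2\theta_0$.

Next we describe the limit problems. The *penetration* $w(v)=-v_d|_\omega$ maps $V$ onto $X=H^{1/2}(\omega)$. A *contact law* is a convex lower semicontinuous functional $\Psi:X\to[0,\infty]$ with $\Psi(0)=0$. It defines the problem

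$$\mathscr E_\Psi(L)=\min_{v\in V}\Big\{\tfrac12\|v\|^2+\Psi(w(v))-\langle L,v\rangle\Big\}. \tag{2.5}$$

Its state $u$ and pressure $p\in X'$ are characterized by

$$a(u,v)=\langle L,v\rangle+\langle p,v_d\rangle\quad\forall v\in V,\qquad p\in\partial\Psi(w(u)). \tag{2.6}$$

Let $\delta_n\ge0$, $\theta_n\to0$ and $\Omega_n\in\mathcal O(\theta_n)$. We write $K_n$, $R_n$, $\mathscr E_n$ for the corresponding objects. The shapes $\Omega_n$ *generate* $\Psi$ if

$$\mathscr E_n(L)\to\mathscr E_\Psi(L)\qquad\forall L\in V'.$$

Thus the same shapes must serve for all loads. Now fix any sequences with

$$\delta_n>0,\qquad\theta_n\to0,\qquad\theta_n/\delta_n\to\infty. \tag{2.7}$$

A law is *attainable* if some shapes $\Omega_n\in\mathcal O(\theta_n)$ generate it.

**Problem $(\mathbb P)$.** *Find all attainable contact laws.*

Let $\mathcal M$ be the set of contact laws such that

$$\Psi(w)\le\Psi(\tilde w)\ \text{ whenever } w\le\tilde w,\qquad\text{and}\qquad\sqrt\Psi\ \text{ is convex.}$$

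**Theorem 2.1.** *Let (2.7) hold.*

(i) *Every sequence $\Omega_n\in\mathcal O(\theta_n)$ has a subsequence which generates a law in $\mathcal M$.*

(ii) *A contact law is attainable if and only if it belongs to $\mathcal M$.*

(iii) *If $\Omega_n$ generate $\Psi$, then for every load $R_nu_n\rightharpoonup u$ in $V$ and $\langle p_n,\varphi\rangle\to\langle p,\varphi\rangle$ for all $\varphi\in C^\infty(\bar\omega)$. Here $u_n,p_n$ are the states and pressures of (2.2), and $u,p$ are those of (2.5).*

## 3. LIMITS OF THE CONTACT PROBLEMS

In this chapter $\delta_n\ge0$ and $\theta_n\to0$ are arbitrary. We write $z_n\rightsquigarrow v$ if $z_n\in V(\Omega_n)$, the numbers $\|z_n\|_{\Omega_n}$ are bounded, and $R_nz_n\rightharpoonup v$ in $V$. In this case

$$a_{\Omega_n}(z_n,\phi)\to a(v,\phi)\qquad\forall\phi\in V, \tag{3.1}$$

because $|a_{\Omega_n}(z_n,\phi)-a(R_nz_n,\phi)|\le C\|\phi\|_{\hat\Omega\setminus G_{\theta_n}}\to0$. Taking $\phi=v$ we get

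$$\|z_n\|_{\Omega_n}^2=\|v\|^2+\|z_n-v\|_{\Omega_n}^2+o(1). \tag{3.2}$$

Let $V_0$ consist of those $\phi\in V$ which coincide near the base with a function of $x'$ alone, of class $C^\infty(\bar\omega)^d$. For such fields $R_n\phi=\phi$ when $n$ is large. By Lemma A, $V_0$ is dense in $V$.

**Lemma 3.1.** *The function $\mathscr E_\Psi$ determines $\Psi$. If $\Omega_n$ generate $\Psi$, the states and pressures converge as in Theorem 2.1 (iii).*

*Proof.* The Fenchel–Moreau theorem gives

$$\tfrac12\|v\|^2+\Psi(w(v))=\sup_{M\in V'}\{\mathscr E_\Psi(M)+\langle M,v\rangle\}, \tag{3.3}$$

which proves the first assertion. Next, for all $M\in V'$,

$$\mathscr E_n(M)+\langle M,R_nu_n\rangle\le\tfrac12\|u_n\|^2_{\Omega_n}=\mathscr E_n(L)+\langle L,R_nu_n\rangle .$$

Pass to the limit and use (3.3). It follows that every weak limit point of the bounded sequence $R_nu_n$ is the minimizer in (2.5). The pressures converge by (2.4), (2.6) and (3.1). □

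**Theorem 3.2.** *Every sequence $\Omega_n\in\mathcal O(\theta_n)$ has a subsequence which generates some $\Psi\in\mathcal M$ and along which*

$$\sqrt{2\Psi(w(v))}=\inf\Big\{\liminf_n\|z_n-v\|_{\Omega_n}\ \Big|\ z_n\in K_n,\ z_n\rightsquigarrow v\Big\}. \tag{3.4}$$

*If this number is finite, it equals $\lim\|z_n-v\|_{\Omega_n}$ for one such sequence.*

*Proof.* On $L^2(\hat\Omega)^d$ define

$$F_n(v)=\inf\{\tfrac12\|z\|_{\Omega_n}^2\mid z\in K_n,\ R_nz=v\},\qquad\inf\emptyset=\infty .$$

On a separable metric space every sequence of functionals has a Γ-convergent subsequence [5, Theorem 8.5]. Pass to one, and call its limit $F$.

By Lemma A, $F_n(v)\ge c\|v\|^2$. Hence a sequence with bounded $F_n$ is precompact in $L^2$, and it converges in $L^2$ exactly when it converges weakly in $V$. Consequently $\mathscr E_n(L)\to\min_V(F-L)$ for every $L\in V'$.

Denote the right-hand side of (3.4) by $\Phi(v)$. By (3.2),

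$$F(v)=\tfrac12\|v\|^2+\tfrac12\Phi(v)^2,$$

and a recovery sequence for $F(v)<\infty$ gives $z_n$ with $\|z_n-v\|_{\Omega_n}\to\Phi(v)$. In particular $\Phi$ is lower semicontinuous on $V$, and $\Phi(0)=0$. Since the sets $K_n$ are convex, convex combinations of two recovery sequences are admissible in (3.4). The triangle inequality therefore shows that $\Phi$ is convex.

Let $\phi\in V_0$ with $\phi_d\ge0$ on $\omega$. For large $n$ we have $K_n+\phi\subset K_n$. Replacing $z_n$ by $z_n+\phi$ in (3.4), we obtain

$$\Phi(v+\phi)\le\Phi(v).$$

By Lemma A and lower semicontinuity this holds for all $\phi\in V$ with $w(\phi)\le0$. Applying it to $\pm\phi$ when $w(\phi)=0$, we see that $\Phi(v)$ depends on $w(v)$ only, and the dependence is nondecreasing. As $w$ has a bounded linear right inverse, the formula $\Psi(w(v))=\frac12\Phi(v)^2$ defines an element of $\mathcal M$. □

## 4. CONSTRUCTION OF THE LAYER

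We first realize the *elementary laws*

$$\Psi(w)=\frac12\Big[\max\Big\{0,\ \max_{1\le j\le k}\Big(\int_\omega p_jw\,dx'-c_j\Big)\Big\}\Big]^2, \tag{4.1}$$

where $p_j\in C(\bar\omega)$, $p_j>0$ and $c_j\ge0$.

The layer will contain $k$ zigzag chains of bars. The horizontal thrust is constant along a chain, so the chain pushes equally on all legs at which it has a kink. The legs of the $j$-th chain have density proportional to $p_j$, and all chains press on one soft spring. Each bar is slit into fibres, which preserves its axial stiffness and removes its resistance to shear.

We drop the index $n$ and suppose that it is large. Put

$$h=1/\lceil\theta^{-2}\rceil,\qquad P=\max_{\bar\omega}\sum_jp_j,\qquad f=Ph^{d-1},\qquad g_j=c_j\Big/\int_\omega p_j\,dx' .$$

Fix a smooth convex domain $S=-S$ with $\bar S\subset(-\frac12,\frac12)^{d-1}$. Constants may depend on $S$ and on the data in (4.1), but not on $n$.

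**The posts.** Divide $\omega$ into cells of side $h$ and number their centres $y_0,y_2,\dots,y_N$. For $d=2$ go from left to right. For $d=3$ go through the successive rows in the directions $e_1$ and $-e_1$ alternately. For odd $i$ let $y_i=\frac12(y_{i-1}+y_{i+1})$. Put

$$t_i=\tfrac2h(y_{i+1}-y_i)\quad(0\le i<N),\qquad t_{-1}=t_N=0,\qquad b_i=t_{i-1}-t_i .$$

Call $i$ a *corner* if $b_i\ne0$. Corners are even, and there are $O(h^{2-d})$ of them.

Consider the odd $i$ with $t_i=\pm e_1$. The cubes of side $h$ centred at these $y_i$ are disjoint and fill $\omega$ up to measure $h$. Among these indices choose disjoint sets $I_1,\dots,I_k$, not containing $1$, such that

$$f\sum_{i\in I_j}\varphi(y_i)\to\int_\omega p_j\varphi\,dx'\qquad\forall\varphi\in C(\bar\omega). \tag{4.2}$$

To do so, divide $\omega$ into cubes of side about $\sqrt h$. In each of them assign to $I_j$ the fraction $p_j/P$ of the points, with $p_j$ evaluated at the centre and the number rounded down.

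We call the indices *posts*. A post is a *leg* if it belongs to some $I_j$. Post $1$ is the *spring post*, and all remaining posts are *fixed*. In particular all even posts are fixed.

**The bars.** Let $m_{ij}=1$ for $i\in I_j$, $m_{1j}=-1$, and $m_{ij}=0$ otherwise. The *nodes* are

$$A_{ij}=\big(y_i,\ \theta-jh-\tfrac h4m_{ij}\big),\qquad0\le i\le N,\quad1\le j\le k .$$

On the *ceiling* $\omega\times\{\theta\}$ mark the points $A_{i0}=(y_i,\theta)$ and, for corners $i$, the points $B_{ij}=(y_i+\frac{jh}{4k}b_i,\theta)$. There are three kinds of bars:

- the *links* $A_{ij}A_{i+1,j}$, $1\le j\le k$, which form the $j$-th chain;
- the vertical bars $A_{i,j-1}A_{ij}$, $2\le j\le k$, together with $A_{i0}A_{i1}$ when $i$ is fixed;
- the *stays* $A_{ij}B_{ij}$ at the corners.

Two bars meet only at a common endpoint. Indeed, the chains lie in disjoint horizontal slabs, and the stays of a corner are parallel, remain over its cell and point away from both adjacent links.

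Write $A_{i+1,j}-A_{ij}=\frac h2D_{ij}$ and $D_{-1,j}=D_{Nj}=0$. Then $D_{ij}=(t_i,\frac12(m_{ij}-m_{i+1,j}))$ and

$$D_{ij}-D_{i-1,j}=(-b_i,\mu_{ij}),\qquad\mu_{ij}=m_{ij}-\tfrac12(m_{i-1,j}+m_{i+1,j}). \tag{4.3}$$

For odd $i$ we have $\mu_{ij}=m_{ij}$.

**The body.** A *fibre* is the part of a straight circular cylinder (a strip if $d=2$) lying between the two solid pieces which it joins. The domain $\Omega$ is obtained by attaching the following parts to $G_\theta$.

1. A ball of radius $r_1h$ about each node.
2. For each bar, a *bundle* of fibres of radius $h^{d+2}$, parallel to the bar and within distance $r_2h$ of it. The bundle is symmetric about the bar.
3. For each $i\in I_j$, the *column* $(y_i+hS)\times(\delta g_j,\ \theta-(k+1)h)$. Its bottom face is the *sole* $\Sigma_i$, its top part of height $h$ is the *cap*, and the rest is the *shaft*.
4. For each leg $i$, a *fan* of fibres of radius $h^{d+2}$ joining the ball about $A_{ik}$ to the top of the column. Their axes pass through $A_{ik}$ and make angles at most $r_2$ with the vertical. The fan is symmetric about the axis of the column.
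5. The *spring* $Z$, a single fibre with axis $A_{10}A_{11}$ joining the ceiling to the ball about $A_{11}$. Its length is $\ell=(\frac34-r_1)h$, and its cross-section has measure $\beta=f^2\ell/E$.

Thus $\beta$ is of order $h^{2d-1}$, and the radius $\varrho_0$ of the spring is $o(h)$.

After scaling by $1/h$, only finitely many local configurations of bars occur. We can therefore fix $r_1$ so that the balls of radius $2r_1h$ about the nodes and the marked points are disjoint, lie over $\omega$, avoid the columns, and meet only the bars ending at their centres. We then fix $r_2\ll r_1$ so that different bundles and fans are separated from one another and from the spring, and so that the fans end in the interior of the top faces.

Within each bundle or fan we take fibres with disjoint closures and total cross-section at least $ch^{d-1}$. For a fan this is achieved by separating the directions by angles $4h^{d+1}/r_1$. All boundary pieces meet transversally, so $\Omega\in\mathcal O(\theta)$.

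In Chapter 6 we use a *variant without spring*. There $k=1$, $p_1=1$, $c_1=0$, and $I_1$ consists of all odd $i$ with $t_i=\pm e_1$. Post $1$ is then an ordinary leg, with $m_{11}=1$. The lemmas below cover this variant if the spring terms are omitted.

For $z\in V(\Omega)$ let $\bar z_i$ be the mean of $z_d$ over $\Sigma_i$, and let

$$s(z)=-\frac f\beta\int_Z\partial_dz_d\,dx .$$

Since $|Z|=(1+o(1))\beta\ell$, inequality (2.1) and the choice of $\beta$ give

$$|s(z)|\le(1+o(1))\|z\|_Z . \tag{4.4}$$

**Lemma 4.1.** *If $z=z_n\rightsquigarrow v$, then for each $j$*

$$\int_\omega p_j\,w(v)\,dx'+f\sum_{i\in I_j}\bar z_i=s(z)+o(1). \tag{4.5}$$

*Proof.* Fix $j$. We first assign axial forces to the bars. Let the $i$-th link of the $j$-th chain exert the force $-fD_{ij}$ on $A_{ij}$ and the force $fD_{ij}$ on $A_{i+1,j}$. By (4.3), the links exert on $A_{ij}$ the total force $f(b_i,-\mu_{ij})$. We balance it as follows.

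- For $i\in I_j$ it equals $-fe_d$. It is carried to the sole by the vertical bars below $A_{ij}$, the fan and the column.
- For the spring post it equals $fe_d$. It is carried to the ceiling by the vertical bars above $A_{1j}$ and the spring.
- For even $i$ it is carried to the ceiling by the vertical bars above $A_{ij}$ and, at a corner, by the stay, which takes the part $f(b_i,4k)$.
- For the other odd $i$ it vanishes.

All remaining members carry no force, and all forces are $O(f)$.

Distribute each force as a uniaxial stress $\sigma=\sigma_0\,e\otimes e$, where $e$ is the direction of the fibre or shaft and $\sigma_0$ is constant in each bundle, fan or shaft. In the spring $\sigma=-(f/\beta)e_d\otimes e_d$. Elsewhere $|\sigma|\le C$.

These fields are divergence free and have no traction on the lateral surfaces. Let $T$ be the traction exerted by the fibres and shafts on the balls, the caps and the ceiling. Green's formula in each fibre and shaft gives

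$$\int\sigma:\varepsilon(z)\,dx=f\sum_{i\in I_j}\bar z_i-\sum_B\int_{\partial B}T\cdot z-\int_\omega T\cdot z(x',\theta)\,dx', \tag{4.6}$$

where $B$ runs over the balls and caps. The layer has volume at most $\theta$, so the left-hand side equals $s(z)+O(\theta^{1/2})$.

By symmetry, the traction of each bundle, fan or shaft is statically equivalent to a force along its central axis. Hence $T$ has zero resultant force and moment on each $B$, and we may subtract a rigid motion $r$ from $z$ there. Korn's inequality, the trace theorem and scaling provide $r$ with

$$\|z-r\|_{L^4(\partial B)}\le Ch^{(3-d)/4}\|z\|_B .$$

The bounded part of $T$ has norm $O(h^{3(d-1)/4})$ in $L^{4/3}(\partial B)$. The traction at either end of the spring has $L^{4/3}$-norm $O(f\beta^{-1/4})=O(h^{1/4})$. There are $O(h^{1-d})$ balls and caps, so the sum over $B$ in (4.6) is at most

$$Ch^{d/2}\sum_B\|z\|_B+Ch^{1/4}\|z\|_\Omega\le Ch^{1/4}\|z\|_\Omega$$

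in absolute value.

The traces $z(\cdot,\theta)$ are bounded in $L^4(\omega)$, so the contribution of the spring to the last term of (4.6) tends to zero. They converge to $v|_\omega$ in $L^2(\omega)$, since they differ by $O(\theta^{1/2})$ from the traces of $R_\theta z$ on the base. The rest of $T$ is bounded, and its resultant over the cell with centre $y_i$ is

$$f\big(b_i,\ \tfrac12(m_{i-1,j}+m_{i+1,j})\big).$$

By (4.2) and the bound on the number of corners, it converges weakly in $L^2(\omega)$ to $p_je_d$. Thus the integral over the ceiling tends to $-\int_\omega p_jw(v)\,dx'$, and (4.5) follows. □

**Lemma 4.2.** *Consider a fibre of radius $\varrho$ and direction $e$, and a point $x_0$ of its axis in the fibre. Let $r^\pm$ be rigid motions whose difference $r=r^+-r^-$ satisfies $r(x_0)\cdot e=0$. Put $M=|r(x_0)|+h|\nabla r|$. There is a smooth field $z$, equal to $r^-$ and $r^+$ on the two sides of the middle third of the fibre, such that*

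$$|\varepsilon(z)|\le C\varrho h^{-2}M .$$

*At each point $z$ differs by at most $C\varrho h^{-1}M$ from a convex combination of $r^-$ and $r^+$.*

*Proof.* We use the Bernoulli–Navier field. Write $x=x_0+te+y$ with $y\perp e$, and put $\bar r(t)=r(x_0+te)$. As $\nabla r$ is skew, $\bar r(t)\perp e$ for all $t$. Let $\chi(t)$ rise from $0$ to $1$ in the middle third, with $|\chi'|\le C/h$ and $|\chi''|\le C/h^2$. Set

$$z=r^-+\chi r-\chi'\,(\bar r\cdot y)\,e .$$

With $\odot$ denoting the symmetrized tensor product,

$$\varepsilon(z)=\chi'\,e\odot(\nabla r\,y)-\big((\chi'\bar r)'\cdot y\big)\,e\otimes e .$$

Both estimates follow from $|y|\le\varrho$. □

**Lemma 4.3.** *Let $\phi=(\phi',\phi_d)\in V_0$. Let the numbers $q_0,\dots,q_N$ satisfy $q_i=\phi_d(y_i)$ for all fixed posts, and*

$$\sum_{i\ \mathrm{odd}}m_{ij}\Big(q_i-\frac{q_{i-1}+q_{i+1}}2\Big)=\sum_i\phi'(y_i)\cdot b_i,\qquad j=1,\dots,k. \tag{4.7}$$

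*Put $Q=\sum_i|q_i|+h^{2-d}\max_{\bar\omega}|\phi|$. Then there is an $H^1$ field $z$ on $\Omega\setminus\bar Z$, vanishing on $\Gamma_D$, with the following properties.*

(a) *In $G_\theta$ we have $|z-\phi|\le C_\phi h$ and $\|z-\phi\|_{G_\theta}\le C_\phi h^{1/2}$, with $C_\phi=0$ for $\phi=0$. Near $A_{i0}$, $z=\phi(y_i)$.*

(b) *On each ball, fan and column of the post $i$, $z$ is a constant vector of length at most $CQ$, with $z_d=q_i$.*

(c) *In the bundles, $|\varepsilon(z)|\le Ch^dQ$ and $z_d\ge\min_iq_i-Ch^{d+1}Q$.*

*Proof.* Using cut-off functions, change $\phi$ within distance $2r_1h$ of the points $A_{i0}$ and $B_{ij}$ so that it equals $\phi(y_i)$ within distance $r_1h$ of them. The change is $O(h)$, has bounded gradient, and is supported in a set of volume $O(h)$. This gives (a).

We look for translations $U_{ij}=(\xi_{ij},q_i)$ of the balls which do not stretch any bar. For the vertical bars this is automatic. For the links and the stays it means

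$$(U_{i+1,j}-U_{ij})\cdot D_{ij}=0,\qquad\xi_{ij}\cdot b_i=\phi'(y_i)\cdot b_i . \tag{4.8}$$

Start with $\xi_{0j}=\phi'(y_0)$ and proceed along the chain. The first equation prescribes $\xi_{ij}\cdot t_{i-1}$. At a corner $0<i<N$ the vectors $t_{i-1}$ and $t_i$ are orthonormal, and the second equation prescribes $\xi_{ij}\cdot t_i$. At the other posts take $\xi_{ij}$ parallel to $t_{i-1}$.

This satisfies all of (4.8) except possibly the second equation at $i=N$. Summing the first equations by parts and using (4.3), we find

$$\sum_i\xi_{ij}\cdot b_i=\sum_i\mu_{ij}q_i .$$

The right-hand side is the left-hand side of (4.7), so the remaining equation holds too.

In one step the component of $\xi$ along the path changes by at most $\frac12|q_{i+1}-q_i|+|\phi'(y_{i+1})\cdot b_{i+1}|$. Hence $|U_{ij}|\le CQ$. Give the fan and the column of a leg $i$ the translation $U_{ik}$. Finally, apply Lemma 4.2 with $\varrho=h^{d+2}$ to each fibre of each bundle. □

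## 5. SOLUTION OF PROBLEM $(\mathbb P)$

**Lemma 5.1.** *Let (2.7) hold. Then the shapes of Chapter 4 generate the law (4.1).*

*Proof.* Fix $L\in V'$.

*Lower bound.* By (2.3) we may pass to a subsequence which realizes $\liminf\mathscr E_n(L)$ and along which the states satisfy $u_n\rightsquigarrow v$. For $i\in I_j$ the sole $\Sigma_i$ lies at height $\delta g_j$, so the vertical displacement there is at least $-g_j$. Since $g_jf\,\#I_j\to c_j$, Lemma 4.1 and (4.4) yield

$$\int_\omega p_jw(v)\,dx'-c_j\le\liminf\|u_n\|_Z\qquad\text{for every }j .$$

Also $\liminf\|u_n\|_{G_{\theta_n}}\ge\|v\|$, by lower semicontinuity on each fixed $G_t$, $t>0$. Hence

$$\liminf\mathscr E_n(L)\ge\tfrac12\|v\|^2+\Psi(w(v))-\langle L,v\rangle\ge\mathscr E_\Psi(L).$$

*Upper bound.* Let $\phi\in V_0$, $w=w(\phi)$ and $s>\sqrt{2\Psi(w)}$. In Lemma 4.3 take $q_1=\phi_d(y_1)+s/f$. Give all $i\in I_j$ a common value $q^{(j)}$, determined by (4.7). Multiply (4.7) by $f$. Its right-hand side becomes $O(h)$, and (4.2) gives

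$$q^{(j)}\to\frac{s-\int_\omega p_jw\,dx'}{\int_\omega p_j\,dx'}>-g_j . \tag{5.1}$$

Thus $Q\le Ch^{1-d}$ and $\min q_i\ge-C$. In the bundles, the field $z$ of Lemma 4.3 satisfies $|\varepsilon(z)|\le Ch$ and $z_d\ge-C$.

It remains to define $z$ in the spring. Its upper end is translated by $\phi(y_1)$ and its lower end by $\phi(y_1)+(\xi,s/f)$, where $|\xi|\le Ch^{1-d}$. Put $z=z^1+z^2$. Here $z^1$ is the field of Lemma 4.2 joining $\phi(y_1)$ to $\phi(y_1)+(\xi,0)$, so that

$$\|z^1\|_Z\le C\varrho_0h^{-1-d}(\beta h)^{1/2}\le C\varrho_0/h\to0 .$$

The second field is

$$z^2=\frac s{f\ell}\big(\nu\,\psi(x_d)(x'-y_1),\ \theta-x_d\big)\qquad\text{for }\theta-\ell\le x_d\le\theta,$$

continued by $(s/f)e_d$ below. The piecewise linear function $\psi$ vanishes at $\theta-\ell$ and $\theta$, and equals $1$ at distance at least $\varrho_0$ from these points. Where $\psi=1$ the stress is uniaxial. In the remaining $o(1)$ fraction of the spring the strain is $O(s/(f\ell))$. Therefore

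$$\|z^2\|_Z^2=(1+o(1))\,E\beta\ell\Big(\frac s{f\ell}\Big)^2\to s^2 .$$

We check that $z\in K_n$ for large $n$. On the columns this follows from (5.1). In the spring $z^2_d\ge0$, and $z^1_d=\phi_d(y_1)$ outside the middle third. In the middle third $|z^1_d-\phi_d(y_1)|\le C\varrho_0h^{-d}=o(1/f)$, whereas $z_d^2\ge s/(4f)$. So on all of $\Gamma_C$ outside the columns we have $z_d\ge-C$ and $x_d\ge\theta/2$. By (2.7), $x_d+\delta z_d\ge0$ there.

Since $R_nz\to\phi$ in $V$, we conclude that

$$\limsup\mathscr E_n(L)\le\tfrac12\|\phi\|^2+\tfrac12s^2-\langle L,\phi\rangle .$$

Let $s\downarrow\sqrt{2\Psi(w)}$. As $V_0$ is dense and (4.1) is continuous on $X$, it follows that $\limsup\mathscr E_n(L)\le\mathscr E_\Psi(L)$. □

*Proof of Theorem 2.1.* Assertions (i) and (iii), and the necessity in (ii), follow from Lemma 3.1 and Theorem 3.2.

To prove sufficiency, we first show that attainability is preserved under limits. By (2.3) and its analogue for (2.5), all the energies are uniformly Lipschitz on bounded subsets of $V'$. Their pointwise convergence is therefore convergence in the metric

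$$\operatorname{dist}(\mathscr E,\tilde{\mathscr E})=\sum_l2^{-l}\min\{1,|\mathscr E(L_l)-\tilde{\mathscr E}(L_l)|\},$$

where $\{L_l\}$ is dense in $V'$. A law $\Psi$ is attainable exactly when the distance from $\mathscr E_\Psi$ to the set of energies of the shapes in $\mathcal O(\theta_n)$ tends to zero. By the triangle inequality, the attainable laws form a closed set in this metric. In view of Lemma 5.1, it suffices to show that the elementary laws are dense in $\mathcal M$.

Let $\Psi\in\mathcal M$ and $\Phi=\sqrt{2\Psi}$. The functional $\Phi$ is convex and lower semicontinuous on a separable space. Hence it is the supremum of countably many affine functions $\langle p_j,\cdot\rangle-c_j$, with $p_j\in X'$. Since $\Phi(w)=0$ for all $w\le0$, we have $c_j\ge0$ and $p_j\ge0$.

Let $\Psi_k$ be given by (4.1) with the first $k$ of these functions. Then $\Psi_k\uparrow\Psi$. For a fixed load the corresponding states are bounded. If $v$ is a weak limit point of them, lower semicontinuity gives, for every $l$,

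$$\lim_k\mathscr E_{\Psi_k}(L)\ge\tfrac12\|v\|^2+\Psi_l(w(v))-\langle L,v\rangle .$$

Letting $l\to\infty$, we get $\mathscr E_{\Psi_k}(L)\to\mathscr E_\Psi(L)$.

Finally, by the bipolar theorem the positive continuous functions are dense in the nonnegative cone of $X'$. Approximating $p_1,\dots,p_k$ by such functions approximates $\Psi_k$ uniformly on bounded subsets of $X$, and so approximates $\mathscr E_{\Psi_k}$ pointwise. □

## 6. ALMOST UNIFORM CONTACT PRESSURE

Theorem 2.1 concerns weak limits of the pressures. To control their peaks we need a pointwise estimate on an actual shape.

Let $u^*\in V$ be the response of the block to the unit pressure, that is, $a(u^*,v)=\int_\omega v_d\,dx'$ for all $v\in V$. Put

$$\bar p(L)=-\langle L,u^*\rangle/\|u^*\|^2 .$$

This is the constant pressure which keeps the mean vertical displacement of the base equal to zero under the load $L$. It is positive exactly when $L$ would move the unsupported base downwards on average.

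Let $0<\kappa<1$. We call $\Omega\in\mathcal O(\theta)$ *$\kappa$-uniform* if $|\Sigma|\ge1-\kappa$ and the following holds. For every $L\ne0$ with $\bar p(L)\ge\kappa\|L\|$, the pressure in problem (2.2) with $\delta=0$ is a function on $\Sigma$ satisfying

$$|p-\bar p(L)|\le\kappa\,\bar p(L)\qquad\text{on }\Sigma .$$

**Theorem 6.1.** *For every $\kappa\in(0,1)$ and all sufficiently small $\theta$, the set $\mathcal O(\theta)$ contains a $\kappa$-uniform shape.*

*Proof.* Take the variant without spring, with $|S|>(1+\kappa/2)^{-1}$. Then $|\Sigma|=(1-h)|S|\ge1-\kappa$ for small $\theta$. By homogeneity we may assume $\|L\|=1$. Let $u$ minimize the functional in (2.2) under the bilateral condition $u_d=0$ on $\Sigma$. As before, $\|u\|_\Omega\le C$.

Extend $u$ across each sole, with $u'$ even and $u_d$ odd in $x_d$. By isotropy, the extension solves the homogeneous equilibrium equations in $(y_i+hS)\times(-H,H)$, $H=\theta-2h$, with zero lateral traction. It is therefore smooth up to the lateral boundary, and its shear traction on $\Sigma_i$ vanishes. With $p=-\tau_{dd}(u)|_\Sigma$ we have

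$$a_\Omega(u,z)=\langle L,R_\theta z\rangle+\int_\Sigma p\,z_d\,dx'\qquad\forall z\in V(\Omega). \tag{6.1}$$

*Step 1: forces and moments.* Put

$$F_i=\int_{\Sigma_i}p\,dx',\qquad M_i=\int_{\Sigma_i}p\,(x'-y_i)\,dx' .$$

For two legs $i\ne l$ apply Lemma 4.3 with $\phi=0$, $q_i=1$, $q_l=-1$ and all other $q$'s equal to zero. Condition (4.7) holds and $Q=2$. Inserting the resulting field in (6.1) gives $|F_i-F_l|\le Ch^d$.

Next, rotate the $i$-th column about $A_{i1}$ by the field $W(x-A_{i1})$, where $W$ is skew and $|W|=1$. The axes of the fan pass through $A_{i1}$, so Lemma 4.2 joins this field to zero on the ball, with strain $O(h^{d+1})$. Extend it by zero. Then (6.1) gives $|M_i|\le Ch^{d+1}$.

Let $p_0$ be the mean of $p$ over $\Sigma$. Testing (6.1) with $\chi_0e_d$ shows that $|p_0|\le C$. Let $\pi_i(x')$ be the affine function having the force $F_i$ and the moment $M_i$ on $\Sigma_i$. The two estimates above give

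$$|\pi_i-p_0|\le Ch\qquad\text{on }\Sigma_i . \tag{6.2}$$

*Step 2: Saint-Venant's principle.* We follow Toupin's idea [14]. The stress $-\pi_i(x')\,e_d\otimes e_d$ is divergence free and has zero lateral traction. Being affine, it is the stress of a quadratic displacement. Subtract this displacement from $u$ in the doubled column and call the result $\tilde u$. Its energy is bounded. Its traction has zero resultant force and moment on the section $x_d=0$, and hence on every section.

Let $e(t)$ be the energy of $\tilde u$ in $\{|x_d|<t\}$, and let $t+h<H$. Choose a cut-off $\zeta(x_d)$ equal to $1$ for $|x_d|\le t$ and to $0$ for $|x_d|\ge t+h$, with $|\zeta'|\le1/h$. Let $r^\pm$ be the rigid motions given by Korn's inequality on the two slabs $t<\pm x_d<t+h$. The field $\zeta\tilde u+(1-\zeta)r^\pm$ is rigid at both ends, so $\tau(\tilde u)$ does no work on it. This gives

$$e(t)\le C\big(e(t+h)-e(t)\big).$$

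By iteration, $e(h)\le C\exp(-cH/h)\le C\exp(-ch^{-1/2})$. The local elliptic estimate, scaled to the size $h$, now yields

$$\max_{\bar\Sigma_i}|p-\pi_i|\le Ch^{-d/2}e(h)^{1/2}\le Ch . \tag{6.3}$$

*Step 3: the level of the pressure.* We claim that $|S|p_0-\bar p(L)\to0$ as $\theta\to0$, uniformly for $\|L\|=1$. Take any $\theta_n\to0$ and any $L_n$ of norm one. Along a subsequence, $L_n\rightharpoonup L$, $u_n\rightsquigarrow v$ and $|S|p_0\to t$.

The indicator functions of $\Sigma$ converge weakly to $|S|$. Hence (3.1) and (6.1)–(6.3) give

$$a(v,\phi)=\langle L,\phi\rangle+t\int_\omega\phi_d\,dx'$$

for $\phi\in V_0$, and so for all $\phi\in V$. Lemma 4.1 gives $\int_\omega v_d\,dx'=0$, that is, $a(v,u^*)=0$. Taking $\phi=u^*$ we find $t=\bar p(L)=\lim\bar p(L_n)$. The claim follows.

Thus for small $\theta$ we have $|p-\bar p(L)/|S||\le\kappa^2/2$ on $\Sigma$, for all $L$ of norm one. If $\bar p(L)\ge\kappa$, the choice of $S$ gives $|p-\bar p(L)|\le\kappa\bar p(L)$. In particular $p>0$. By (6.1), $u$ then satisfies the variational inequality on $K_0(\Omega)$, so it is the state and $p$ is its pressure. □

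We now show that the class of graphs used in [11] has to be enlarged for this purpose. A *graph shape* is a domain $\{x'\in\omega,\ \alpha(x')<x_d<\gamma\}$, where $0\le\alpha\le\theta$ and $\alpha$ is Lipschitz with an arbitrary constant.

**Theorem 6.2.** *Let $\delta_n\ge0$, $\theta_n\to0$, and let graph shapes $\Omega_n\in\mathcal O(\theta_n)$ generate $\Psi$. Then for all $w,\tilde w\in X$ and all $\zeta\in C^\infty(\bar\omega)$ with $0\le\zeta\le1$,*

$$\Psi(\zeta w+(1-\zeta)\tilde w)+\Psi((1-\zeta)w+\zeta\tilde w)\le\Psi(w)+\Psi(\tilde w). \tag{6.4}$$

*Moreover, there is $\kappa_0>0$ such that no graph shape with $\theta\le\kappa_0$ is $\kappa_0$-uniform.*

Inequality (6.4) is a locality property of the kind studied in [6].

*Proof.* In the layer $\Lambda=\Omega\cap\{x_d<\theta\}$ of a graph shape put $Jg(x)=\int_\theta^{x_d}g(x',t)\,dt$, and put $Jg=0$ in $G_\theta$. The norm of $J$ in $L^2(\Lambda)$ is at most $\theta$. For $z\in V(\Omega)$ define

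$$Yz=\zeta z+(\nabla'\zeta\ Jz_d,\ 0)\in V(\Omega).$$

In $\Lambda$, the horizontal block of $\varepsilon(Yz)-\zeta\varepsilon(z)$ equals

$$\nabla'\zeta\odot(z'+J\nabla'z_d)+\nabla'^2\zeta\ Jz_d .$$

Its mixed components are $z_d\nabla'\zeta$, and its $dd$-component is zero. For $l<d$,

$$z_l+J\partial_lz_d=z_l(\cdot,\theta)+2J\varepsilon_{ld}(z),\qquad z_d=z_d(\cdot,\theta)+J\varepsilon_{dd}(z).$$

Hence, with a constant independent of $\alpha$,

$$\|\varepsilon(Yz)-\zeta\varepsilon(z)\|_{L^2(\Lambda)}\le C\theta^{1/2}\|z\|_\Omega . \tag{6.5}$$

Suppose that the right-hand side of (6.4) is finite. Let $w=w(v)$ and $\tilde w=w(\tilde v)$. Along a subsequence, Theorem 3.2 provides optimal sequences $z_n\rightsquigarrow v$ and $\tilde z_n\rightsquigarrow\tilde v$. The field

$$\hat z_n=\tilde z_n+Y(z_n-\tilde z_n)$$

belongs to $K_n$, since its vertical component is a pointwise convex combination of those of $z_n$ and $\tilde z_n$. Also $\hat z_n\rightsquigarrow\hat v=\zeta v+(1-\zeta)\tilde v$. By (6.5) in the layer and by Rellich's theorem above it,

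$$\varepsilon(\hat z_n-\hat v)=\zeta\,\varepsilon(z_n-v)+(1-\zeta)\,\varepsilon(\tilde z_n-\tilde v)+o(1)\qquad\text{in }L^2(\Omega_n).$$

Repeat this with $1-\zeta$ in place of $\zeta$ and add the two energies. Convexity of the energy density and (3.4) give (6.4).

Suppose the last assertion is false. Then there are $\kappa_n$-uniform graph shapes with $\kappa_n\to0$ and $\theta_n\to0$. A subsequence generates a law $\Psi$, with $\delta_n=0$. By Lemma 3.1, its pressure is the constant $\bar p(L)$ whenever $\bar p(L)>0$.

Let $w=w(v)$ have mean zero, and define $\langle L,\phi\rangle=a(v,\phi)-\int_\omega\phi_d\,dx'$. Then $\bar p(L)=1$. By (2.6) the state is $v$, and $1\in\partial\Psi(w)$. It follows that $\Psi(w)=0$ for every $w$ of mean zero. The case $w=0$ shows that $\Psi(\tilde w)\ge\int_\omega\tilde w\,dx'$ for all $\tilde w\in X$. Now (6.4) gives

$$\int_\omega\zeta w\,dx'\le\Psi(\zeta w)\le\Psi(w)=0$$

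for all $w$ of mean zero. This is false for nonconstant $\zeta$. □

## 7. EXAMPLES

Throughout this chapter (2.7) is assumed.

**Example 7.1 (normal compliance and penalization).** The law $p=c\,(w^+)^m$, with $c,m>0$, has the potential

$$\Psi(w)=\frac c{m+1}\,\|w^+\|_{L^{m+1}(\omega)}^{m+1}.$$

If $m\ge1$, then $\sqrt\Psi$ is a convex increasing function of the convex functional $\|w^+\|_{L^{m+1}}$. If $m<1$, then $\sqrt\Psi$ is not convex on the constants. So *this law is attainable if and only if $m\ge1$.*

In the same way $c\int_\omega((w-g)^+)^3\,dx'$ belongs to $\mathcal M$ for every bounded gap $g\ge0$. This is the potential of the quadratic penalty force used in [11]. The penalized problem on the block is thus itself a limit of exact unilateral problems.

**Example 7.2 (prescribed pressures under several loads).** Let loads $L_1,\dots,L_m\in V'$ and nonnegative pressures $p^1,\dots,p^m\in X'$ be given. Solve the linear problems

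$$a(u^i,v)=\langle L_i,v\rangle+\langle p^i,v_d\rangle\qquad\forall v\in V,$$

and put $w^i=w(u^i)$, $w^0=0$, $s_0=0$.

*There is one sequence of shapes whose pressures under $L_i$ tend to $p^i$ for every $i$ if and only if there are numbers $s_1,\dots,s_m\ge0$ with*

$$\langle p^i,w^j-w^i\rangle\le s_i(s_j-s_i),\qquad1\le i\le m,\quad0\le j\le m. \tag{7.1}$$

Indeed, by Theorem 2.1 and (2.6), such shapes exist exactly when $p^i\in\partial\Psi(w^i)$ for all $i$ and some $\Psi=\frac12\Phi^2\in\mathcal M$. If this holds, put $s_i=\Phi(w^i)$. For $0<t<1$,

$$t\langle p^i,w^j-w^i\rangle\le\Psi(w^i+t(w^j-w^i))-\tfrac12s_i^2\le\tfrac12(s_i+t(s_j-s_i))^2-\tfrac12s_i^2 .$$

Dividing by $t$ and letting $t\to0$ gives (7.1).

Conversely, assume (7.1) and define

$$\Phi(w)=\inf\{s\ge0\mid\langle p^i,w-w^i\rangle\le s_i(s-s_i)\ \text{for }i=1,\dots,m\}.$$

This functional is convex, lower semicontinuous and nondecreasing. By (7.1), $\Phi(w^j)\le s_j$ for $0\le j\le m$. When $s_j>0$ the $j$-th constraint gives the reverse inequality, so $\Phi(w^j)=s_j$ in all cases. Finally, wherever $\Phi$ is finite,

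$$\langle p^i,w-w^i\rangle\le s_i(\Phi(w)-s_i)\le\tfrac12\Phi(w)^2-\tfrac12s_i^2 .$$

Hence $\frac12\Phi^2$ is the required law.

**Example 7.3 (the relaxed optimization problem).** Consider a real cost which depends on the energies $\mathscr E(L_i)$ and the states $R_\theta u(L_i)$ under finitely many loads. Suppose it is sequentially continuous when $V$ carries the weak topology. Then *its infima over $\mathcal O(\theta_n)$ converge to its minimum over $\mathcal M$, and this minimum is attained.*

To see this, apply Theorem 2.1 (i) and (iii) to almost optimal shapes. This gives a law whose cost is the lower limit of the infima. By (ii) and (iii), the upper limit does not exceed the cost of any law in $\mathcal M$.

## APPENDIX

**Lemma A.** (i) *There is a constant $C$, independent of $\theta\le\theta_0$, such that $\|R_\theta v\|_{H^1(\hat\Omega)}\le C\|v\|_{G_\theta}$ for all $v\in V(G_\theta)$.*

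(ii) *$V_0$ is dense in $V$. A field with $v_d\ge0$ on $\omega$ can be approximated by elements of $V_0$ with the same property.*

*Proof.* (i) The box $G_\theta$ is the image of $\hat\Omega$ under a map $x\mapsto Mx+c$, where $M$ is diagonal and $M$, $M^{-1}$ are bounded uniformly in $\theta$. The field $Mv(Mx+c)$ has the strain $M\varepsilon(v)M$, and this transformation preserves rigid motions. Korn's inequality on $\hat\Omega$ therefore gives a rigid motion $r$ with

$$\|v-r\|_{H^1(G_\theta)}\le C\|v\|_{G_\theta}.$$

On the fixed box $G_{\theta_0}$, Korn's inequality for fields vanishing on $\Gamma_D$ gives $\|v\|_{H^1(G_{\theta_0})}\le C\|v\|_{G_\theta}$. These two estimates bound the coefficients of $r$, and hence bound $\|v\|_{H^1(G_\theta)}$. Reflection increases this norm by a factor of at most $\sqrt2$.

(ii) Extend the trace $v|_\omega$ by reflection across the sides of $\omega$ and mollify it. This gives $\varphi_l\in C^\infty(\bar\omega)^d$ with $\varphi_l\to v|_\omega$ in $H^{1/2}$. The last component of $\varphi_l$ is nonnegative if that of $v|_\omega$ is. Choose $v_l\to0$ in $V$ with trace $v|_\omega-\varphi_l$ on the base. Then $v-\chi_0\varphi_l-v_l$ has zero trace on the base. By a cut-off in $x_d$ and Hardy's inequality, it is a limit in $V$ of fields vanishing near the base. Adding $\chi_0\varphi_l$ to these fields gives the required approximations. □
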